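\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem,geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\om}{\omega}
\newcommand{\Om}{\Omega}
\newcommand{\eps}{\epsilon}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\wk}{\mathbf P}
\DeclareMathOperator{\ew}{\mathbf E}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\diag}{diag}

\title{Sharp Comparison of Empirical Frame Coefficients in the Presence of a Signal and Implications for Denoising by Thresholding}
\author{Claude}
\date{Autonomous unpublished manuscript}

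\begin{document}
\maketitle

\begin{abstract}
Thresholding in a frame discards the coefficients of a noisy signal whose magnitudes stay below given thresholds. For pure Gaussian noise, the inequalities of \v Sid\'ak and Royen control the probability that all of them do. We treat the case in which a signal is present. For two real normal vectors of the same finite length, with arbitrary means and covariances, we determine when the first is more likely than the second to stay below the thresholds, for all thresholds and all noise levels. This happens if and only if two separate conditions hold. One concerns the noise alone and orders the principal minors of the covariances. The other orders the values of a noise-free approximation problem. We also find the best constants when the ordering fails. For two signals in one frame the criterion is finite and is exact at each single noise level: all projections of the first signal onto spans of frame elements must be the shorter ones. The same method gives a theorem of Kneser--Poulsen type in every dimension. The volumes of two intersections of slabs are ordered for all widths if and only if the determinants of the normals are ordered and non-emptiness passes from one system to the other. We give applications to block thresholding, to independent symmetric unimodal noise, and to Bayesian denoising in frames.
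\end{abstract}

\section{Introduction}

Suppose that an unknown signal $u\in\R^d$ is observed through
\begin{equation}\label{eq:model}
V=u+\sigma\eps ,
\end{equation}
where $\eps$ has independent standard normal entries and $\sigma>0$ is the noise level. Given a finite family $(\phi_\om:\om\in\Om)$ in $\R^d$, a thresholding method computes the empirical coefficients $Y(\om)=\inner{\phi_\om}{V}$ and discards those with $|Y(\om)|\le t(\om)$. Throughout the paper, absolute values of vectors and inequalities between vectors are understood componentwise. Our object is the function
\begin{equation}\label{eq:cdf}
t\mapsto \wk\{|Y|\le t\}.
\end{equation}
Its value is the probability that the signal is missed altogether. It also determines the joint law of the magnitudes of the soft-thresholded coefficients $\operatorname{sign}(Y)(|Y|-T)_+$, since these are bounded by $s\ge0$ exactly when $|Y|\le s+T$. We ask how \eqref{eq:cdf} depends on the frame and on the signal.

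\subsection{From Orthonormal Bases to Frames}

In an orthonormal basis \eqref{eq:cdf} factorizes. A signal $u$ is then missed at least as often as $u'$, for all thresholds, exactly when $|\inner{\phi_\om}{u}|\le|\inner{\phi_\om}{u'}|$ for all $\om$. This is also the order behind Donoho's smoothness theorem for wavelet soft-thresholding \cite{Don95}.

In a redundant frame the coefficients are dependent. Haltmeier and Munk \cite{HalMun14} studied the case $u=0$ and derived a Gumbel law for the largest coefficient in asymptotically stable frames. They explain the success of thresholding by two requirements that are examined separately, one on the signal and one on the noise \cite[Section~2.3]{HalMun14}, and they analyze the second. They also remark that the normal comparison lemma they use does not appear to yield \v Sid\'ak's inequality. This suggests looking for a comparison theorem that is exact, allows a signal, and shows in which sense signal and noise can be separated. The classical results in this direction are the following.

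\begin{theorem}[Classical comparison inequalities]\label{thm:classic}
Let $X$ be a centered normal vector in $\R^\Om$ and let $t\in[0,\infty]^\Om$.
\begin{enumerate}[label=(\alph*),topsep=0em]
\item (Anderson \cite{And55}.) For every $x\in\R^\Om$, the function $s\mapsto\wk\{|sx+X|\le t\}$ is nonincreasing on $[0,\infty)$.
\item (\v Sid\'ak \cite{Sid67}, Royen \cite{Roy14}.) If $X'$ arises from $X$ by splitting the entries into blocks and making the blocks independent, then $\wk\{|X|\le t\}\ge\wk\{|X'|\le t\}$.
\end{enumerate}
\end{theorem}

Part (a) only compares means that lie on a common line. Mudholkar's extension \cite{Mud66} needs symmetries shared by the covariance and the set, and for a generic frame and generic thresholds the only such symmetries are $\pm I$. Part (b) concerns pure noise, as do Royen's further monotonicity results \cite{Roy15}. Milman \cite{Mil25} gave a new proof of (b) based on work of Nakamura and Tsuji \cite{NakTsu24}. It has since been extended to convex sets with Gaussian barycenter zero \cite{NakTsu25,MilNakTsu26} and to a tilted form \cite{Min26}. These are correlation inequalities, in which one side factorizes over the blocks. We are not aware of a necessary and sufficient condition for comparing \eqref{eq:cdf} between two correlated normal vectors with nonzero means, even when the covariances agree.

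\subsection{Frame Thresholding: Main Results}

Write $\Phi w=(\inner{\phi_\om}{w}:\om\in\Om)$ for the analysis operator. Then $Y=x+\sigma X$, where $x=\Phi u$ and $X$ is centered normal with covariance $\Sigma=\Phi\Phi^*$. Our first result holds for arbitrary $x$ and $\Sigma$. For $J\subset\Om$ let $\Sigma_J$ be the corresponding principal submatrix, and put $\det\Sigma_\emptyset=1$.

\begin{definition}[Noise condition and signal condition]
Let $\Sigma,\Sigma'$ be positive semidefinite matrices indexed by $\Om$, let $x,x'\in\R^\Om$, and let $c\in(0,1]$ and $\Delta\ge0$. We consider the conditions
\begin{align}
c^2\det\Sigma_J&\le\det\Sigma'_J &&\text{for all }J\subset\Om,\tag{N}\label{N}\\
x^\top(\Sigma+D)^{-1}x&\le x'^\top(\Sigma'+D)^{-1}x'+\Delta&&\text{for all positive definite diagonal }D.\tag{S}\label{S}
\end{align}
\end{definition}

For frames, \eqref{N} compares the volumes of the parallelepipeds spanned by frame elements. Condition \eqref{S} compares the squared distances from the noise-free signals to the sets $\{w:|\Phi w|\le t\}$ and $\{w:|\Phi'w|\le t\}$; see Lemma~\ref{lem:dual}.

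\begin{theorem}[Separation of signal and noise]\label{thm:main}
Let $X\sim N(0,\Sigma)$ and $X'\sim N(0,\Sigma')$ be real normal vectors indexed by the finite set $\Om$, possibly with singular covariances. Let $x,x'\in\R^\Om$, $c\in(0,1]$ and $\Delta\ge0$. Then
\begin{equation}\label{eq:main}
\wk\{|x+\sigma X|\le t\}\ \ge\ c\,e^{-\Delta/(2\sigma^2)}\,\wk\{|x'+\sigma X'|\le t\}
\end{equation}
holds for all $\sigma>0$ and all $t\in[0,\infty]^\Om$ if and only if both \eqref{N} and \eqref{S} hold.
\end{theorem}

\begin{proof}
See Section~\ref{sec:proof}.
\end{proof}

The case $c=1$, $\Delta=0$ characterizes the ordering of \eqref{eq:cdf}. It contains both parts of Theorem~\ref{thm:classic}. The two conditions are what \eqref{eq:main} forces as $\sigma\to\infty$ and as $\sigma\to0$. The theorem says that no further obstruction arises at intermediate noise levels.

When the frame is fixed, the criterion becomes finite and applies to each noise level by itself. Let $P_J$ be the orthogonal projection onto the span of $(\phi_\om:\om\in J)$, with $P_\emptyset=0$.

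\begin{theorem}[Two signals in one frame]\label{thm:one}
For every finite family in $\R^d$, all $u,u'\in\R^d$ and every fixed $\sigma>0$,
\begin{equation}\label{eq:one}
\inf_{t\in(0,\infty)^\Om}\frac{\wk\{|\Phi(u+\sigma\eps)|\le t\}}{\wk\{|\Phi(u'+\sigma\eps)|\le t\}}
=\min_{J\subset\Om}\exp\Bigl(\frac{\|P_Ju'\|^2-\|P_Ju\|^2}{2\sigma^2}\Bigr).
\end{equation}
In particular, $u$ is missed at least as often as $u'$ for all thresholds if and only if $\|P_Ju\|\le\|P_Ju'\|$ for all $J\subset\Om$.
\end{theorem}

\begin{proof}
See Section~\ref{sec:one}.
\end{proof}

Thus, for detection in a redundant frame, the componentwise order of the coefficients has to be replaced by the order of all these projections.

Our third result concerns the regions
\[
R_y(t)=\{w\in\R^d:|\Phi w-y|\le t\},\qquad y\in\R^\Om .
\]
For $y=Y$ these are the confidence regions of \cite{HalMun14} in the signal domain. Vectors $y$ outside the range of $\Phi$ occur when the coefficients are perturbed or quantized after the analysis step. Geometrically, $R_y(t)$ is an arbitrary intersection of slabs. If $|J|=d$, let $\Phi_J$ be the square matrix with rows $\phi_\om$, $\om\in J$.

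\begin{theorem}[Volumes of intersections of slabs]\label{thm:vol}
Let $(\phi_\om)$ and $(\phi'_\om)$ be finite families that both span $\R^d$, let $y,y'\in\R^\Om$, and let $c>0$. Then $\vol R_y(t)\ge c\vol R'_{y'}(t)$ holds for all $t\in[0,\infty)^\Om$ if and only if both of the following hold:
\begin{enumerate}[label=(\roman*),topsep=0em]
\item $c\,|\det\Phi_J|\le|\det\Phi'_J|$ for all $J\subset\Om$ with $|J|=d$.
\item For all $t\in[0,\infty)^\Om$, if $R'_{y'}(t)$ is nonempty, then so is $R_y(t)$.
\end{enumerate}
\end{theorem}

\begin{proof}
See Section~\ref{sec:vol}.
\end{proof}

For balls with contracted centers, the analogue of (ii) is Kirszbraun's theorem \cite{Kir34}. The analogue of the volume inequality is the Kneser--Poulsen problem, which Bezdek and Connelly \cite{BezCon02} solved in the plane. For slabs with fixed normals, Theorem~\ref{thm:vol} shows that the two statements are equivalent in every dimension.

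All proofs use the passage from two independent copies to their sum and difference. This device is well known from \cite{Lie90,SchSchZin98,NakTsu24,Mil25}. Here we first prove \eqref{eq:main} up to a factor $2^{-|\Om|}$, by a functional form of an averaging argument of Stein \cite{Ste56}. We then observe that the sum of two copies has twice the signal-to-noise ratio while the difference carries no signal. This replaces the lost factor by its square root, and iteration removes it. As an input we need the case $x=x'=0$. Royen's argument \cite{Roy14,Roy15} gives that case when $\Sigma$ and $\Sigma'$ are joined by a smooth path on which all principal minors are monotone. Appendix~\ref{ap:center} proves it without a path, by a minimum principle. The subject of this paper is the case of nonzero means, where that principle is false (Example~\ref{ex:corner}).

Two restrictions should be kept in mind. For different covariances, \eqref{S} is necessary only when all noise levels are considered together (Example~\ref{ex:level}). Moreover, we compare joint distribution functions of magnitudes, and we make no claim about mean square errors.

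\subsection{Outline}

Section~\ref{sec:prelim} collects notation and explains the two conditions. Section~\ref{sec:core} proves the three main theorems. Section~\ref{sec:ex} treats block thresholding, non-Gaussian noise, difference frames and Bayesian denoising. The centered case and the proofs of two lemmas are given in the appendices.

\section{Signal and Noise in Redundant Frames}\label{sec:prelim}

\subsection{Notation}

Primed symbols always refer to the second frame or vector. For random vectors $Y,Y'$ in $\R^\Om$ and $\kappa>0$ we write
\[
Y\preceq_\kappa Y'\quad\text{if}\quad \wk\{|Y|\le t\}\ge\kappa\wk\{|Y'|\le t\}\ \text{ for all }t\in(0,\infty)^\Om .
\]
By monotone limits the inequality then extends to entries $0$ and $\infty$. If $t$ has a negative entry, both sides vanish. We call a function on $\R$ \emph{symmetric unimodal} if it is nonnegative, even, and nonincreasing on $[0,\infty)$.

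\begin{lemma}[Mixtures and sums]\label{lem:mix}
Suppose that $Y\preceq_\kappa Y'$.
\begin{enumerate}[label=(\alph*),topsep=0em]
\item For bounded symmetric unimodal $f_\om$ we have $\ew\prod_\om f_\om(Y(\om))\ge\kappa\ew\prod_\om f_\om(Y'(\om))$.
\item If also $Z\preceq_{\kappa'}Z'$, where $Y,Z$ are independent and $Y',Z'$ are independent, then $|Y|+|Z|\preceq_{\kappa\kappa'}|Y'|+|Z'|$.
\end{enumerate}
\end{lemma}

\begin{proof}
The superlevel sets of $f_\om$ are symmetric intervals, and open intervals are increasing unions of closed ones. Integrating over the levels gives (a). For (b), take all four vectors independent. Condition on $Z$ to replace $Y$ by $Y'$, and then condition on $Y'$ to replace $Z$ by $Z'$.
\end{proof}

\subsection{The Two Conditions}

For a positive semidefinite matrix $\Lambda$ set
\[
p(\Lambda)=\det(I+\Sigma\Lambda),\qquad q(\Lambda)=x^\top\Lambda(I+\Sigma\Lambda)^{-1}x .
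\]
The standard Gaussian integral reads
\begin{equation}\label{eq:laplace}
\ew\exp\bigl(-\tfrac12(sx+X)^\top\Lambda(sx+X)\bigr)=p(\Lambda)^{-1/2}\,e^{-s^2q(\Lambda)/2},\qquad s\in\R .
\end{equation}
If $\Lambda=\diag(\lambda)$ with $\lambda\ge0$, we write $p(\lambda)$, $q(\lambda)$ and $\lambda^J=\prod_{\om\in J}\lambda_\om$. Then
\begin{equation}\label{eq:minors}
p(\lambda)=\sum_{J\subset\Om}\lambda^J\det\Sigma_J .
\end{equation}
Hence \eqref{N} is equivalent to $c^2p(\lambda)\le p'(\lambda)$ for all $\lambda\ge0$. For the less obvious direction, take $\lambda=s\mathbf 1_J$, divide by $s^{|J|}$ and let $s\to\infty$. For invertible $\Lambda$ we have $q(\Lambda)=x^\top(\Sigma+\Lambda^{-1})^{-1}x$. By continuity, \eqref{S} is therefore equivalent to $q(\lambda)\le q'(\lambda)+\Delta$ for all $\lambda\ge0$.

\begin{lemma}[Two formulas for $q$]\label{lem:q}
If $\Sigma=\Phi\Phi^*$ and $x=\Phi u$, then for all $\lambda\ge0$,
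\begin{equation}\label{eq:q}
q(\lambda)=\min_{w}\Bigl\{\|u-w\|^2+\sum_\om\lambda_\om\inner{\phi_\om}{w}^2\Bigr\}
=\sum_{J\subset\Om}\frac{\lambda^J\det\Sigma_J}{p(\lambda)}\,\|P_Ju\|^2 .
\end{equation}
\end{lemma}

\begin{proof}
See Appendix~\ref{ap:q}.
\end{proof}

The second formula is the classical expansion of a weighted least squares fit into subset fits; compare \cite{LeaCha76}.

\begin{lemma}[Geometric form of the signal condition]\label{lem:dual}
Let $\Sigma=\Phi\Phi^*$, $x=\Phi u$, $\Sigma'=\Phi'\Phi'^*$ and $x'=\Phi'u'$. Then \eqref{S} holds if and only if for every $w'$ there is a $w$ with
\begin{equation}\label{eq:dual}
|\Phi w|\le|\Phi'w'|\qquad\text{and}\qquad\|u-w\|^2\le\|u'-w'\|^2+\Delta .
\end{equation}
\end{lemma}

\begin{proof}
See Appendix~\ref{ap:dual}.
\end{proof}

\subsection{Why the Conditions Take This Form}

For centered nondegenerate vectors, Appendix~\ref{ap:center} shows that the ratio of the two probabilities is smallest in a limit where every threshold tends to $0$ or to $\infty$. There it suffices to compare the densities of all subvectors at the origin. With a signal this is no longer enough.

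\begin{example}[Densities at the origin do not decide]\label{ex:corner}
Let
\[
\Sigma=\begin{pmatrix}1&0\\0&1\end{pmatrix},\quad x=\begin{pmatrix}\sqrt2\\ \sqrt2\end{pmatrix},\qquad
\Sigma'=\begin{pmatrix}2&1\\1&1\end{pmatrix},\quad x'=\begin{pmatrix}2\\2\end{pmatrix}.
\]
Then \eqref{N} holds with $c=1$. For $J=\{1\},\{2\},\{1,2\}$, the values of $x_J^\top\Sigma_J^{-1}x_J$ are $2,2,4$, and the primed values are $2,4,4$. So at every noise level, each subvector of $x+\sigma X$ has at least as large a density at the origin as its primed counterpart. However, as $D\to\diag(0,1)$, the two quadratic forms in \eqref{S} tend to $3$ and $8/3$. By Theorem~\ref{thm:main}, inequality \eqref{eq:main} with $c=1$ and $\Delta=0$ fails for some $\sigma$ and $t$.
\end{example}

\begin{example}[A single noise level]\label{ex:level}
Let $X$ be a standard normal variable, $X'=bX$ with $b\ge e^{9/2}$, $x=1$ and $x'=0$. Then \eqref{S} fails for $\Delta=0$, and yet $1+X\preceq_1bX$. For $t\le2$ this follows by comparing densities on $[-t,t]$. For $t\ge2$ it follows from $\wk\{|1+X|\le t\}\ge\wk\{|X|\le t/2\}$.
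\end{example}

\section{Comparison of the Empirical Coefficients}\label{sec:core}

We shall repeatedly use the identity
\begin{equation}\label{eq:maxid}
\max\{|a+b|,|a-b|\}=|a|+|b|,\qquad a,b\in\R .
\end{equation}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

The first lemma transfers a comparison from a stronger signal to a weaker one.

\begin{lemma}[Sum and difference]\label{lem:double}
Let $X,\tilde X$ be independent $N(0,\Sigma)$ vectors. Then
\begin{equation}\label{eq:double}
\wk\{|x+X|\le t\}^2=\wk\bigl\{|\sqrt2\,x+X|+|\tilde X|\le\sqrt2\,t\bigr\}.
\end{equation}
Consequently, if $X\preceq_cX'$ and $\sqrt2\,x+X\preceq_\kappa\sqrt2\,x'+X'$ for a centered normal vector $X'$, then $x+X\preceq_{\sqrt{c\kappa}}x'+X'$.
\end{lemma}

\begin{proof}
The vectors $x+(X+\tilde X)/\sqrt2$ and $x+(X-\tilde X)/\sqrt2$ are independent copies of $x+X$. By \eqref{eq:maxid}, both are bounded by $t$ in magnitude exactly when $|\sqrt2x+X|+|\tilde X|\le\sqrt2t$. This proves \eqref{eq:double}. For the second claim, apply Lemma~\ref{lem:mix}(b) to the right side of \eqref{eq:double}, use \eqref{eq:double} for the primed vector, and take square roots.
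\end{proof}

The second lemma separates signal and noise up to a factor that depends only on the dimension.

\begin{lemma}[Separation up to a constant]\label{lem:crude}
Let $\eps$ be standard normal in $\R^d$, let $u\in\R^d$, and set
\[
A(t)=\sup_{w\in\R^d}\ e^{-\|u-w\|^2/2}\,\wk\{|\Phi\eps|\le t-|\Phi w|\}.
\]
Then $A(t)\le\wk\{|\Phi(u+\eps)|\le t\}\le2^dA(t)$.
\end{lemma}

\begin{proof}
Let $\gamma$ be the standard normal density and $h(w)=\mathbf 1\{|\Phi w|\le t\}\,\gamma(w-u)$, so that the probability in question is $\int h$. By \eqref{eq:maxid} and the parallelogram law,
\begin{equation}\label{eq:geo}
\sqrt{h(w+z)h(w-z)}=\mathbf 1\{|\Phi w|+|\Phi z|\le t\}\,e^{-\|u-w\|^2/2}\,\gamma(z)\ \le\ h(w).
\end{equation}
Let $a(w)$ be the integral of the left side over $z$. Then $A(t)=\sup_wa(w)$, and the Cauchy--Schwarz inequality gives $a(w)\le\int h$. On the other hand, a change of variables and \eqref{eq:geo} give
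\[
\Bigl(\int h\Bigr)^2=2^d\iint h(w+z)h(w-z)\,dz\,dw\le2^d\int h(w)a(w)\,dw\le2^dA(t)\int h .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
With $s=1/\sigma$, the assertion \eqref{eq:main} is equivalent to
\begin{equation}\label{eq:goal}
sx+X\preceq_{\kappa(s)}sx'+X'\quad\text{for all }s>0,\qquad\text{where }\kappa(s)=c\,e^{-s^2\Delta/2}.
\end{equation}

\emph{Necessity.} Apply Lemma~\ref{lem:mix}(a) with $f_\om(y)=e^{-\lambda_\om y^2/2}$ and use \eqref{eq:laplace}. This gives
\[
\log\frac{p'(\lambda)}{c^2p(\lambda)}+s^2\bigl(q'(\lambda)+\Delta-q(\lambda)\bigr)\ge0\qquad\text{for all }s>0,\ \lambda\ge0 .
\]
Letting $s\to0$ yields \eqref{N}, and letting $s\to\infty$ yields \eqref{S}.

\emph{Sufficiency for invertible covariances.} Let $N=|\Om|$. Choose invertible $N\times N$ matrices with $\Phi\Phi^*=\Sigma$ and $\Phi'\Phi'^*=\Sigma'$, and put $u=\Phi^{-1}x$, $u'=\Phi'^{-1}x'$. By \eqref{N} and Proposition~\ref{prop:center} we have $X\preceq_cX'$. We show by induction on $j\ge0$ that
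\begin{equation}\label{eq:induct}
sx+X\preceq_{\kappa_j(s)}sx'+X'\quad\text{for all }s>0,\qquad\text{where }\kappa_j(s)=2^{-N/2^j}\kappa(s).
\end{equation}

Let $j=0$. Condition \eqref{S} holds for $sx,sx'$ with $s^2\Delta$ in place of $\Delta$. Given $w'$, Lemma~\ref{lem:dual} thus provides $w$ with $|\Phi w|\le|\Phi'w'|$ and $\|su-w\|^2\le\|su'-w'\|^2+s^2\Delta$. Using first the lower bound of Lemma~\ref{lem:crude} and then $X\preceq_cX'$, we obtain
\begin{align*}
\wk\{|sx+X|\le t\}&\ge e^{-\|su-w\|^2/2}\,\wk\{|X|\le t-|\Phi w|\}\\
&\ge\kappa(s)\,e^{-\|su'-w'\|^2/2}\,\wk\{|X'|\le t-|\Phi'w'|\}.
\end{align*}
Take the supremum over $w'$ and apply the upper bound of Lemma~\ref{lem:crude} to the primed vector. This is \eqref{eq:induct} for $j=0$.

Suppose that \eqref{eq:induct} holds for $j$. Use it at $\sqrt2\,s$ and apply Lemma~\ref{lem:double}. We obtain the comparison at $s$ with the constant
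\[
\sqrt{c\,\kappa_j(\sqrt2\,s)}=\sqrt{2^{-N/2^j}c^2e^{-s^2\Delta}}=\kappa_{j+1}(s).
\]
This completes the induction. Letting $j\to\infty$ proves \eqref{eq:goal}.

\emph{Sufficiency in general.} Replace the covariances by $\Sigma+\delta I$ and $\Sigma'+\delta I$ with $\delta>0$. Condition \eqref{S} is clearly preserved. So is \eqref{N}, because $\det(\Sigma_J+\delta I)=\sum_{K\subset J}\delta^{|J\setminus K|}\det\Sigma_K$. Fix $s$ and let $\delta\to0$. Both probabilities converge at every $t\in(0,\infty)^\Om$ with $t(\om)\notin\{s|x(\om)|,s|x'(\om)|\}$ for all $\om$, since the boundary of the box then has probability zero. Every other $t$ is a decreasing limit of such vectors.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:one}}\label{sec:one}

Put $\Delta=\max_J(\|P_Ju\|^2-\|P_Ju'\|^2)$, which is nonnegative because $J=\emptyset$ is allowed. Here $\Sigma=\Sigma'$, so \eqref{N} holds with $c=1$. The weights in the last expression of \eqref{eq:q} are nonnegative, sum to one by \eqref{eq:minors}, and do not depend on the signal. Hence $q\le q'+\Delta$, which is \eqref{S}. By Theorem~\ref{thm:main}, the infimum $\kappa$ in \eqref{eq:one} is at least $e^{-\Delta/(2\sigma^2)}$.

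Conversely, Lemma~\ref{lem:mix}(a) and \eqref{eq:laplace} give $\kappa\le\exp((q'(\lambda)-q(\lambda))/(2\sigma^2))$ for all $\lambda\ge0$, since $p=p'$. Take $\lambda=s\mathbf 1_J$ and let $s\to\infty$. The weights in \eqref{eq:q} concentrate on the maximal linearly independent subfamilies of $J$, all of which have the projection $P_J$. Thus $q(\lambda)\to\|P_Ju\|^2$ and $q'(\lambda)\to\|P_Ju'\|^2$. This gives the reverse inequality. \qed

\begin{remark}[Smoothness of the estimates]
Suppose that $Y\preceq_1Y'$, and let $\hat x,\hat x'$ be the coefficients after soft-thresholding with the same thresholds. Then every weighted maximum norm of $\hat x$ is stochastically smaller than that of $\hat x'$. By Lemma~\ref{lem:mix}(a), also $\ew e^{-\mathcal J(\hat x)}\ge\ew e^{-\mathcal J(\hat x')}$ for every functional $\mathcal J(z)=\sum_\om g_\om(|z(\om)|)$ with nonnegative nondecreasing $g_\om$. This includes the number of retained coefficients and the $r$-th powers of weighted $\ell^r$-norms.
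\end{remark}

\subsection{Proof of Theorem~\ref{thm:vol}}\label{sec:vol}

Write $v(t)=\vol R_y(t)$ and $v_0(t)=\vol R_0(t)$, and define $v'$, $v_0'$ in the same way. These volumes are finite for finite $t$, and they vanish if $t$ has a negative entry.

\emph{Necessity.} If $R'_{y'}(t)$ is nonempty, then $v'(t+\delta\mathbf 1)>0$ for every $\delta>0$. The nested compact sets $R_y(t+\delta\mathbf 1)$ are then nonempty, and (ii) follows. Next, for $t$ with positive entries, $s^{-d}v(st)=\vol R_{y/s}(t)\to v_0(t)$ as $s\to\infty$. Hence $v_0(t)\ge c\,v_0'(t)$. Take $t=1$ on a set $J$ with $d$ elements and let the other entries increase to infinity. This gives $2^d/|\det\Phi_J|\ge c\,2^d/|\det\Phi'_J|$, with $1/0=\infty$, which is (i).

\emph{Sufficiency for $y=y'=0$.} We claim that for small $\theta>0$ the covariances $\Phi\Phi^*$ and $\theta^2\Phi'\Phi'^*$ satisfy \eqref{N} with the constant $c\,\theta^d\le1$. For $|J|=d$ this is (i), and for $|J|>d$ both minors vanish. For $|J|<d$ we need
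\[
c^2\theta^{2(d-|J|)}\det(\Phi\Phi^*)_J\le\det(\Phi'\Phi'^*)_J .
\]
If the left side is nonzero, then $(\phi_\om:\om\in J)$ can be extended to a basis within the frame. By (i) the corresponding primed vectors are independent, so the right side is positive. This proves the claim. Theorem~\ref{thm:main} now gives
\[
\wk\{|\sigma\Phi\eps|\le t\}\ge c\,\theta^d\,\wk\{|\theta\sigma\Phi'\eps|\le t\}.
\]
Multiplying by $(2\pi\sigma^2)^{d/2}$ and letting $\sigma\to\infty$ yields
\begin{equation}\label{eq:v0}
v_0\ge c\,v_0' .
\end{equation}

\emph{Sufficiency in general.} Write a pair of points of $R_y(t)$ as $w+z$, $w-z$. By \eqref{eq:maxid},
\begin{equation}\label{eq:v2}
v(t)^2=2^d\int v(t-|\Phi z|)\,dz=2^d\int v_0(t-|\Phi w-y|)\,dw .
\end{equation}
The last integrand vanishes outside $R_y(t)$. It is at most $v(t)$, because $w+R_0(t-|\Phi w-y|)\subset R_y(t)$. By (ii), for every $w'$ there is a $w$ with $|\Phi w-y|\le|\Phi'w'-y'|$. Using the primed form of \eqref{eq:v2} and then \eqref{eq:v0}, we get
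\[
v'(t)\le2^d\sup_{w'}v_0'(t-|\Phi'w'-y'|)\le\frac{2^d}{c}\sup_wv_0(t-|\Phi w-y|)\le\frac{2^d}{c}\,v(t).
\]
So $v\ge\kappa v'$ holds with $\kappa=2^{-d}c$. Whenever it holds with some $\kappa>0$, we have
\begin{align*}
v(t)^2&\ge\kappa\,2^d\int v'(t-|\Phi z|)\,dz
=\kappa\,2^d\int v_0(t-|\Phi'w-y'|)\,dw\\
&\ge\kappa c\,2^d\int v_0'(t-|\Phi'w-y'|)\,dw=\kappa c\,v'(t)^2 .
\end{align*}
The equality in the first line is Fubini's theorem for the set $\{(w,z):|\Phi'w-y'|+|\Phi z|\le t\}$. Hence $\kappa$ may be replaced by $\sqrt{\kappa c}$. The iterates converge to $c$. \qed

\medskip
For slabs that are only translated, the criterion is explicit. Call $a\in\R^\Om\setminus\{0\}$ a \emph{minimal dependence} if $\sum_\om a_\om\phi_\om=0$ and no nonzero vector with strictly smaller support has this property.

\begin{corollary}[Translated slabs]\label{cor:kp}
Let $(\phi_\om)$ span $\R^d$. Then $\vol R_y(t)\ge\vol R_{y'}(t)$ for all $t\in[0,\infty)^\Om$ if and only if $|\inner{a}{y}|\le|\inner{a}{y'}|$ for every minimal dependence $a$.
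\end{corollary}

\begin{proof}
We show that the condition is equivalent to (ii). By \cite[Theorem~22.6]{Roc70}, a subspace misses a product of intervals exactly when its orthogonal complement contains a vector of minimal support that is positive on that product. Hence $R_y(t)$ is nonempty if and only if $|\inner{a}{y}|\le\inner{|a|}{t}$ for all minimal dependences $a$. So the condition implies (ii).

Conversely, fix a minimal dependence $a$. Choose $w'$ such that $\inner{\phi_\om}{w'}=y'(\om)$ for all but one index in the support of $a$; this is possible because these vectors are independent. For $t=|\Phi w'-y'|$ we have $w'\in R_{y'}(t)$ and $\inner{|a|}{t}=|\inner{a}{y'}|$. Now (ii) gives $|\inner{a}{y}|\le|\inner{a}{y'}|$.
\end{proof}

For normals in general position, the condition says that none of the simplices bounded by $d+1$ of the middle hyperplanes grows in passing from $y'$ to $y$. For $d=1$ it says that the midpoints of the intervals are contracted.

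\section{Examples from Signal and Image Denoising}\label{sec:ex}

\subsection{Block Thresholding}

Partition $\Om$ into blocks $B_1,\dots,B_k$. A block thresholding rule discards a block when its coefficients lie in a closed symmetric convex set $K_j\subset\R^{B_j}$. Write $K=K_1\times\dots\times K_k$.

\begin{corollary}[Symmetric convex blocks]\label{cor:block}
In the setting of Theorem~\ref{thm:main}, the inequality
\[
\wk\{x+\sigma X\in K\}\ge c\,e^{-\Delta/(2\sigma^2)}\,\wk\{x'+\sigma X'\in K\}
\]
holds for all $\sigma>0$ and all such $K$ if and only if $c^2p(\Lambda)\le p'(\Lambda)$ and $q(\Lambda)\le q'(\Lambda)+\Delta$ for all positive semidefinite block diagonal $\Lambda$.
\end{corollary}

\begin{proof}
For block diagonal $\Lambda$, the function $e^{-y^\top\Lambda y/2}$ is a mixture of indicators of such sets $K$. Necessity therefore follows as in Section~\ref{sec:proof}. Conversely, $K$ is a decreasing limit of sets $\{y:|Ly|\le t\}$, where each row of the matrix $L$ is supported in one block. By \eqref{eq:laplace}, the functions $p,q$ belonging to $LX$ and $Lx$ take at $\lambda$ the values $p(L^\top\diag(\lambda)L)$ and $q(L^\top\diag(\lambda)L)$. The argument here is block diagonal, so Theorem~\ref{thm:main} applies to $LX$ and $LX'$.
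\end{proof}

\begin{example}[Correlation inequality with a signal]
Let $\Sigma'$ be the block diagonal part of $\Sigma$, and suppose that $\Sigma-a\Sigma'$ is positive semidefinite for some $a\in(0,1]$. Fischer's determinant inequality gives $p\le p'$. For invertible $\Lambda$, the matrix $\Sigma+\Lambda^{-1}$ dominates $a(\Sigma'+\Lambda^{-1})$, so $q\le q'$ holds with $x'=x/\sqrt a$. Hence
\[
\wk\{x+X\in K\}\ge\prod_{j=1}^k\wk\{x_{B_j}/\sqrt a+X_{B_j}\in K_j\}\qquad\text{for all }x .
\]
For a normalized Riesz basis and blocks of size one, $a$ can be taken to be the lower frame bound. This example has a product on one side and is closely related to the barycentric inequalities of \cite{NakTsu25,Min26}. Corollary~\ref{cor:block} requires no product structure.
\end{example}

\subsection{Non-Gaussian Noise}

Theorem~\ref{thm:vol} yields a comparison that is uniform over a large class of noise distributions.

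\begin{corollary}[Independent symmetric unimodal noise]\label{cor:uni}
Let $\Phi,\Phi'\colon\R^d\to\R^\Om$ be linear and let $x,x'\in\R^\Om$. The following are equivalent:
\begin{enumerate}[label=(\alph*),topsep=0em]
\item $x+\Phi\eta\preceq_1x'+\Phi'\eta$ for every random vector $\eta$ whose entries are independent and have symmetric unimodal densities, not necessarily equal.
\item Every minor of $\Phi$ is at most the corresponding minor of $\Phi'$ in absolute value, and for every $w'$ there is a $w$ with $|w|\le|w'|$ and $|x+\Phi w|\le|x'+\Phi'w'|$.
\end{enumerate}
\end{corollary}

\begin{proof}
A symmetric unimodal density is a mixture of uniform densities on symmetric intervals. So it suffices to consider in (a) the uniform distributions on boxes $\{|w|\le s\}$. For these, (a) is the volume inequality of Theorem~\ref{thm:vol} with $c=1$, for the families obtained by adjoining the standard basis to the rows of $\Phi$ and of $\Phi'$, with $y=(0,-x)$ and $y'=(0,-x')$. (If $s$ has a zero entry, both volumes vanish.) Up to sign, the $d\times d$ minors of the enlarged matrices are $1$ and the minors of $\Phi$ and $\Phi'$, respectively. Conditions (i) and (ii) thus become (b).
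\end{proof}

\subsection{Difference Frames}

Let the pixels of an image be the vertices of a finite graph with edge set $\Om$, and put $\phi_{ij}=(e_i-e_j)/\sqrt2$ for each edge. On a cycle this is the finest scale of the translation invariant Haar system. Here $I-P_J$ averages over the connected components of the subgraph with edge set $J$.

By Theorem~\ref{thm:one}, in the model \eqref{eq:model} an image $u$ is missed at least as often as $u'$, for all thresholds, if and only if the empirical variance of $u$ is at most that of $u'$ on every connected set of pixels. Comparing the coefficients one by one is not sufficient. On a path with three pixels, $u=(0,1,2)$ and $u'=(0,1,0)$ have the same coefficient magnitudes, but $\|P_\Om u\|^2=2$ and $\|P_\Om u'\|^2=2/3$.

\begin{corollary}[Contraction of gray values]
Let $\psi\colon\R\to\R$ be $1$-Lipschitz, and let $\eta$ have independent entries with symmetric unimodal densities. Then, for the difference frame of any finite graph and every image $u$,
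\[
\Phi(\psi\circ u+\eta)\preceq_1\Phi(u+\eta).
\]
\end{corollary}

\begin{proof}
Given $w'$, put $w=\psi\circ(u+w')-\psi\circ u$. Then $|w|\le|w'|$ and $|\Phi(\psi\circ u+w)|\le|\Phi(u+w')|$. Apply Corollary~\ref{cor:uni} with $\Phi'=\Phi$.
\end{proof}

\subsection{Bayesian Denoising}

Theorem~\ref{thm:one} also has a consequence for reconstructions in the signal domain. The vector $V-P_JV$ is the best approximation to the data among the signals whose coefficients in $J$ vanish.

\begin{corollary}[Posterior means are averages of projections]
Let $f_\om$ be bounded, symmetric unimodal and positive near the origin. In the model \eqref{eq:model}, let $\hat u(V)$ be the posterior mean for the possibly improper prior $\pi(w)=\prod_\om f_\om(\inner{\phi_\om}{w})$. Then $\hat u(V)$ lies in the convex hull of $\{V-P_JV:J\subset\Om\}$.
\end{corollary}

\begin{proof}
For fixed $V$ put $m(V)=\ew\pi(V+\sigma\eps)$. This function is smooth and positive, and differentiation under the integral gives $\hat u(V)=V+\sigma^2\nabla\log m(V)$. For $h\in\R^d$ and $s>0$, Theorem~\ref{thm:one} and Lemma~\ref{lem:mix}(a) yield
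\[
\sigma^2\log\frac{m(V+sh)}{m(V)}\le\frac12\max_J\bigl(\|P_JV\|^2-\|P_J(V+sh)\|^2\bigr)\le s\max_J\inner{-P_JV}{h}.
\]
Dividing by $s$ and letting $s\to0$ gives $\inner{\hat u(V)}{h}\le\max_J\inner{V-P_JV}{h}$. Since $h$ is arbitrary, the claim follows by separation.
\end{proof}

For normal priors this representation goes back to Leamer and Chamberlain \cite{LeaCha76}, and it passes to scale mixtures of normal priors by averaging. The corollary needs neither such a mixture nor log-concavity. For a difference frame it shows that $\hat u(V)$ is the image of $V$ under a doubly stochastic matrix depending on $V$. In particular, the reconstruction never overshoots the data.

\appendix

\section{Comparison of Centered Normal Vectors}\label{ap:center}

The following proof uses only the identity \eqref{eq:double} from the main text.

\begin{proposition}\label{prop:center}
Let $X,X'$ be centered normal vectors with invertible covariances that satisfy \eqref{N}. Then $X\preceq_cX'$.
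\end{proposition}

\begin{proof}
We first extend the ratio $r(t)=\wk\{|X|\le t\}/\wk\{|X'|\le t\}$ to the compact set $[0,\infty]^\Om$. Let $g_\Sigma$ be the density of $X$, and put $\tau_\om=\min\{t(\om),1\}$. For $t$ with positive entries,
\begin{equation}\label{eq:ext}
\frac{\wk\{|X|\le t\}}{\prod_\om\tau_\om}
=\int g_\Sigma\bigl((\tau_\om z_\om)_\om\bigr)\prod_\om\mathbf 1\bigl\{|z_\om|\le\max\{t(\om),1\}\bigr\}\,dz .
\end{equation}
The right side is defined and positive on all of $[0,\infty]^\Om$. On the domain of integration, $|z_\om|>1$ implies $\tau_\om=1$. The integrand is therefore at most $Ce^{-\delta\|z\|^2}$, with $C,\delta>0$ independent of $t$. By dominated convergence the right side is continuous. Hence $r$ has a positive continuous extension. At the corner where $t=0$ on $J$ and $t=\infty$ elsewhere, \eqref{eq:ext} equals $2^{|J|}g_{\Sigma_J}(0)$, so that
\[
r=(\det\Sigma'_J/\det\Sigma_J)^{1/2}\ge c .
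\]
It remains to show that $r$ attains its minimum at a corner.

Let $t^*$ be a minimizer, and set $Z=\{\om:t^*(\om)=0\}$ and $B=\{\om:0<t^*(\om)<\infty\}$. If $B$ is empty, we are done. Otherwise let $W$ and $W'$ be independent, with the laws of $X_B$ given $X_Z=0$ and of $X'_B$ given $X'_Z=0$. Both are centered normal with invertible covariances. Put $H(s)=\wk\{|W|\le s\}$ and $H'(s)=\wk\{|W'|\le s\}$. If $t$ agrees with $t^*$ outside $B$ and equals $s\in(0,\infty)^B$ on $B$, then \eqref{eq:ext} gives
\[
r(t)=(\det\Sigma'_Z/\det\Sigma_Z)^{1/2}\,H(s)/H'(s).
\]
Thus there is a $\kappa>0$ such that $H\ge\kappa H'$ on $\R^B$, with equality at the restriction $s^*$ of $t^*$ to $B$. By \eqref{eq:double} with $x=0$,
\begin{align*}
H(s^*)^2=\ew H(\sqrt2s^*-|W|)&\ge\kappa\ew H'(\sqrt2s^*-|W|)\\
&=\kappa\ew H(\sqrt2s^*-|W'|)\ge\kappa^2\ew H'(\sqrt2s^*-|W'|)=\kappa^2H'(s^*)^2 .
\end{align*}
The equality in the middle holds because both expectations equal $\wk\{|W|+|W'|\le\sqrt2s^*\}$. The two ends of the chain agree, so the first inequality is an equality. Since $|W|$ has a positive density on $(0,\infty)^B$ and $H,H'$ are continuous, it follows that $H(s)=\kappa H'(s)$ for all $0<s<\sqrt2s^*$. All these points give minimizers of $r$. Letting $s\to0$ shows that the corner with $J=Z\cup B$ is a minimizer as well.
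\end{proof}

\section{Remaining Proofs}

\subsection{Proof of Lemma~\ref{lem:q}}\label{ap:q}

Let $\Lambda=\diag(\lambda)$. The minimum in \eqref{eq:q} is attained at $w=(I+\Phi^*\Lambda\Phi)^{-1}u$ and equals $\inner{u}{u-w}$. The identity
\[
I-(I+\Phi^*\Lambda\Phi)^{-1}=\Phi^*\Lambda(I+\Phi\Phi^*\Lambda)^{-1}\Phi
\]
shows that this value is $q(\lambda)$.

By the formula for the determinant of a rank one update,
\[
\det\bigl(I+(\Sigma+xx^\top)\Lambda\bigr)=p(\lambda)\bigl(1+q(\lambda)\bigr).
\]
We also have $\det(\Sigma+xx^\top)_J=(1+\|P_Ju\|^2)\det\Sigma_J$. If the vectors indexed by $J$ are independent, this follows from the same formula and $x_J^\top\Sigma_J^{-1}x_J=\|P_Ju\|^2$. If they are dependent, both sides vanish, because $\Sigma+xx^\top=\Phi(I+uu^\top)\Phi^*$. Now apply \eqref{eq:minors} to $\Sigma+xx^\top$ and to $\Sigma$, and subtract. \qed

\subsection{Proof of Lemma~\ref{lem:dual}}\label{ap:dual}

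If \eqref{eq:dual} can always be solved, apply it to the minimizer $w'$ in the primed version of \eqref{eq:q}. This gives $q(\lambda)\le q'(\lambda)+\Delta$, which is \eqref{S}.

Conversely, assume \eqref{S} and fix $w'$. For $\delta>0$ put $t=|\Phi'w'|+\delta\mathbf 1$. Let $w_\delta$ minimize $\|u-w\|^2$ subject to the convex constraints $\inner{\phi_\om}{w}^2\le t(\om)^2$. The point $w=0$ satisfies all constraints strictly. Lagrange duality \cite[Theorem~28.2]{Roc70} therefore provides $\lambda\ge0$ with
\[
\|u-w_\delta\|^2=q(\lambda)-\sum_\om\lambda_\om t(\om)^2
\le q'(\lambda)+\Delta-\sum_\om\lambda_\om t(\om)^2\le\|u'-w'\|^2+\Delta .
\]
The last step uses $w'$ as a competitor in the primed version of \eqref{eq:q}. The vectors $w_\delta$ are bounded, and any limit point as $\delta\to0$ satisfies \eqref{eq:dual}. \qed

\end{document}
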